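\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{Minimax Optimality of High-Order Tuners for Time-Varying Features\\ in High Dimension with Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order tuners learn from time-varying features by passing gradients through a linear filter. This paper asks whether any other algorithm of comparable size can learn faster. We consider noise-free linear regression in dimension $N$ over a fixed number $k$ of data windows, each much longer than $N$. Time variation is modeled by any bounded class of sequences of window Gram matrices and parameters that is closed under weighted direct sums and under embedding into an isotropic background. The Gram matrices are prescribed up to a tolerance. For every such class, as $N\to\infty$ and then the tolerance vanishes, no algorithm with $o(N^2)$ bits of memory, nonlinear or randomized, has a smaller worst-case parameter error than the best linear high-order tuner. Such a tuner updates once per window, its gains do not depend on the data, and its order is at most $2^k$. The minimax error is exactly the largest distance from the parameter to a time-ordered Krylov space. For a constant parameter, one tuner attains this value for all classes at once. We evaluate the minimax error in closed form when the Gram matrix has condition number $\kappa$ and may change every $r$ windows. Under persistent excitation alone it is $((\kappa-1)/(\kappa+1))^k$, the error of gradient descent.
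\end{abstract}

\section{Introduction}

Online learning and adaptive control both estimate a parameter from features which the estimator does not choose and which change as it runs. Two families of algorithms are used for this purpose \cite{Narendra}. Least squares algorithms maintain an $N\times N$ matrix and, without noise, identify $N$ parameters as soon as the features span the space. Gradient algorithms maintain a few vectors and converge at a rate limited by the conditioning of the features. Only the second family is affordable when $N$ is large, and momentum \cite{Polyak,Nesterov} is the usual means of making it faster.

Gaudio, Gibson, Annaswamy and Bolender \cite{Gaudio19} observed that momentum designed for static features can become unstable when the features vary. Building on the high-order tuner of Morse \cite{Morse}, they derived a gradient law followed by a normalized filter, and proved stability and constant regret for time-varying features. Later work treated discrete time, with accelerated rates for constant features \cite{Gaudio21}, and time-varying convex costs \cite{Gibson}. As \cite{Gibson} points out, a rate can only be discussed once the time variation is constrained. This leaves the basic design question. Given a model of how the features vary, how fast can a small algorithm learn, and is a filtered gradient the right form for it?

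Lower bounds for gradient oracles do not answer this question. An estimator sees the features themselves, so it may sketch them, precondition with them, or process them in any nonlinear way. What separates it from least squares is its memory. We therefore compare high-order tuners with all algorithms that keep $o(N^2)$ bits between samples.

The main result, Theorem \ref{th:minimax}, is that in high dimension nothing is lost by the high-order tuner form. The data are divided into $k$ windows, and the time variation is described by a class of sequences of window Gram matrices and parameters. The class need only be bounded and have two closure properties, which hold for persistent excitation, bounded rates of change, dwell times, periodicity and parameter drift. For every such class, the limiting minimax error over all these algorithms equals the optimal error of a linear tuner of order at most $2^k$ with fixed gains. Optimal design thus reduces to a convex problem in finitely many gains. The result follows from a lower bound that holds for each sequence of Gram matrices separately (Theorem \ref{th:lower}). For a constant parameter, that bound is matched by a single stable tuner with constant regret (Theorem \ref{th:stability}). We then compute exactly how much acceleration survives when the features change every $r$ windows, and show that some classes require linear tuners of order exponential in $k$.

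The lower bounds are asymptotic. They keep $k$ fixed as $N\to\infty$, use windows much longer than $N$, and allow the Gram matrices an arbitrarily small tolerance. The tolerance can be removed for persistent excitation. The optimal tuners update once per window and may use gradients at several points, so we do not claim that the particular second order law of \cite{Gaudio19} is optimal.

Section \ref{s:warmup} states the problem and Section \ref{s:derivation} derives the tuners. Section \ref{s:main} contains the main results and Section \ref{s:comparison} their consequences. All proofs are in the appendix.

\section{Warmup: time-varying features and limited memory}\label{s:warmup}

\subsection{Time-varying regression}

Samples $(\phi_i,y_i)\in\R^N\times\R$ arrive one at a time, in consecutive windows $I_1,\dots,I_k$ of $T$ samples each. Within window $t$,
\begin{equation}\label{e:model}
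y_i=\phi_i^T\theta_t^*,\qquad i\in I_t .
\end{equation}
The goal is to estimate $\theta_k^*$. The case of a \emph{constant parameter}, $\theta^*_t\equiv\theta^*$, is the regression problem of \cite{Gaudio19} in discrete time. The Gram matrix of window $t$ and the gradient of its squared loss $L_t$ are
\begin{equation}\label{e:gram}
H_t=\sum_{i\in I_t}\phi_i\phi_i^T,\qquad
\nabla L_t(\theta)=\sum_{i\in I_t}\phi_i(\phi_i^T\theta-y_i)=H_t(\theta-\theta_t^*).
\end{equation}
Norms are Euclidean or operator norms, and $P_\V$ is the orthogonal projection onto a subspace $\V$.

\subsection{Models of time variation}

\begin{definition}
A \emph{scenario} of dimension $d$ is a sequence $\sigma=(H_t,\theta_t^*)_{t=1}^k$ of symmetric $d\times d$ matrices $0\preceq H_t\preceq I$ and vectors $\theta^*_t\in\R^d$. A data stream \emph{follows $\sigma$ with tolerance} $\varepsilon\in(0,1)$ if it obeys \eqref{e:model} and its Gram matrices $\hat H_t$ satisfy $(1-\varepsilon)H_t\preceq\hat H_t\preceq(1+\varepsilon)H_t$.
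\end{definition}

\begin{definition}\label{d:class}
A \emph{class} $\C$ is a nonempty set of scenarios, of any dimensions, with uniformly bounded parameters, which is closed under the following two operations.
\begin{enumerate}
\item \emph{Embedding.} For a linear isometry $X:\R^d\to\R^N$, replace $(H_t,\theta_t^*)$ by
\[
(XH_tX^T+I-XX^T,\ X\theta_t^*).
\]
\item \emph{Mixing.} For $\lambda\in[0,1]$, combine two scenarios into $(H_t\oplus \bar H_t,\ \sqrt\lambda\,\theta_t^*\oplus\sqrt{1-\lambda}\,\bar\theta_t^*)$.
\end{enumerate}
\end{definition}

Both operations preserve each of the following conditions, and hence any combination of them: persistent excitation, $H_t\succeq I/\kappa$; a bounded rate of change, $\|H_{t+1}-H_t\|\le\nu$; any prescribed equalities $H_s=H_t$; and bounds $\|\theta_1^*\|\le1$ and $\|\theta^*_{t+1}-\theta^*_t\|\le\Delta_t$ on the parameter.

\subsection{Tuners with limited memory}

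An \emph{$M$-bit tuner} has a state with at most $2^M$ values. Its next state is any measurable function of the time index, the current state, the exact sample $(\phi_i,y_i)$, and a random seed. Its estimate $\theta$ is any measurable function of the final state and the seed. The seed is independent of the data and is not charged to the memory. Computation is unrestricted. For example, any algorithm that stores $m$ vectors with $q$ bits per entry is an $M$-bit tuner with $M=mqN$.

For given $T$ and $M$, the minimax error is
\[
R_N(\C,\varepsilon)=\inf_{M\text{-bit tuners}}\ \sup\ \E\|\theta-\theta_k^*\| .
\]
The supremum is over streams that follow an $N$-dimensional scenario of $\C$ with tolerance $\varepsilon$, and the expectation is over the seed.

\section{Algorithm derivation from a Krylov perspective}\label{s:derivation}

During window $t$ an algorithm can form $H_t\theta_t^*=\sum_i\phi_iy_i$. It can also multiply by $H_t$ any vector that it stored before the window began. For a nonempty set $S=\{t_1<\dots<t_j\}$ of windows, it can therefore compute
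\[
w_S=H_{t_j}\cdots H_{t_2}H_{t_1}\theta^*_{t_1}.
\]
Only products in chronological order occur. We call $\K_t=\spn\{w_S:\emptyset\neq S\subseteq\{1,\dots,t\}\}$ the \emph{time-ordered Krylov space}. It satisfies
\begin{equation}\label{e:krylov}
\K_0=\{0\},\qquad \K_t=\K_{t-1}+H_t\left(\K_{t-1}+\R\theta_t^*\right).
\end{equation}
For a scenario and for a class, define
\begin{equation}\label{e:E}
E(\sigma)=\dist(\theta_k^*,\K_k),\qquad E(\C)=\sup_{\sigma\in\C}E(\sigma).
\end{equation}

\subsection{Linear high-order tuners}

A \emph{linear tuner of order $m$} has a state $\vartheta_t\in\R^{N\times m}$, with $\vartheta_0=0$ and
\begin{equation}\label{e:linear}
\vartheta_t=\vartheta_{t-1}A_t-\nabla L_t(\vartheta_{t-1})B_t .
\end{equation}
The gradient is taken column by column and is accumulated during the window. The gains $A_t,B_t\in\R^{m\times m}$ do not depend on the data, and the estimate is the first column. Gradient descent has order one. The heavy ball, Nesterov and Chebyshev iterations have order two, as does a window-by-window Euler discretization of the tuner of \cite{Gaudio19} with constant normalization.

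By induction, the final estimate of \eqref{e:linear} is $\sum_Sc_Sw_S$, where the coefficients $c=(c_S)$ depend only on the gains. Conversely, every $c$ is realized with order $2^k$. To see this, keep one zero column and one column for each $w_S$, and use $w_{\{t\}}=-\nabla L_t(0)$ and $H_tw=\nabla L_t(w)-\nabla L_t(0)$. We identify the tuner with $c$.

\subsection{A projection tuner}

When the parameter is constant, the gains can be dispensed with. Each $w_S$ is a combination of features, so its inner product with $\theta^*$ is the same combination of outputs. For nonempty $S\subseteq\{1,\dots,t-1\}$, the tuner accumulates
\begin{equation}\label{e:accumulate}
\begin{pmatrix}w_{\{t\}}\\ z_{\{t\}}\end{pmatrix}=\sum_{i\in I_t}\begin{pmatrix}\phi_i\\ y_i\end{pmatrix}y_i,
\qquad
\begin{pmatrix}w_{S\cup\{t\}}\\ z_{S\cup\{t\}}\end{pmatrix}=\sum_{i\in I_t}\begin{pmatrix}\phi_i\\ y_i\end{pmatrix}\phi_i^Tw_S ,
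\end{equation}
so that $z_S=w_S^T\theta^*$. Let $\Omega_t$ be the matrix whose columns are the $w_S$ available after window $t$, and let $z_t$ collect the corresponding $z_S$. With a regularization $\mu\ge0$ and $\theta_0=0$, the \emph{projection tuner} is
\begin{equation}\label{e:projection}
\theta_t=\Omega_t(\Omega_t^T\Omega_t+\mu I)^{\dagger}z_t .
\end{equation}

\section{Stability, regret and optimality}\label{s:main}

\begin{theorem}[Stability and regret]\label{th:stability}
Let the parameter be constant and the features arbitrary. For every $c$, the projection tuner satisfies
\begin{equation}\label{e:compete}
\|\theta_k-\theta^*\|^2\le\Big\|\theta^*-\sum_Sc_Sw_S\Big\|^2+\mu\|c\|^2 .
\end{equation}
For $\mu=0$, the function $V_t=\|\theta_t-\theta^*\|^2$ equals $\dist(\theta^*,\K_t)^2$ and is nonincreasing. If in addition $H_t\preceq\Lambda I$ for all $t$, then the regret is constant:
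\[
\sum_t\sum_{i\in I_t}(\phi_i^T\theta_{t-1}-y_i)^2\le\Lambda\|\theta^*\|^2 .
\]
\end{theorem}

The next theorem is the central step. Once a scenario is placed in high dimension, the distance in Theorem \ref{th:stability} cannot be improved without quadratic memory.

\begin{theorem}[Lower bound for each scenario]\label{th:lower}
For every scenario $\sigma$ and all $\varepsilon,\delta\in(0,1)$ there is $\eta>0$ with the following property. For all $N\ge1/\eta$ and $T\ge N/\eta$ there is a probability distribution on data streams in $\R^N$, each following an embedding $X$ of $\sigma$ with tolerance $\varepsilon$, under which every $M$-bit tuner with $M\le\eta N^2$ satisfies
\[
\Pr\big(\|\theta-X\theta_k^*\|\le E(\sigma)-\delta\big)\le e^{-\eta N}.
\]
\end{theorem}

The distribution does not depend on the tuner, and the whole stream is drawn in advance. Its construction splits each Gram matrix into two parts. The first part annihilates the parameter and every vector computed so far. It is presented first, as Gaussian features with zero outputs. These features determine the hidden directions, but a tuner with subquadratic memory cannot extract those directions from them. The second part has its range in $\K_t$. It is presented last, so it reveals nothing beyond $\K_t$.

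\begin{theorem}[Minimax optimality of high-order tuners]\label{th:minimax}
Fix $k$ and a class $\C$. Then
\begin{equation}\label{e:duality}
E(\C)=\inf_c\ \sup_{\sigma\in\C}\Big\|\theta_k^*-\sum_Sc_Sw_S\Big\| .
\end{equation}
Suppose that, as $N\to\infty$,
\begin{equation}\label{e:regime}
T/N\to\infty,\qquad T\le N^{O(1)},\qquad M/(N\log N)\to\infty,\qquad M/N^2\to0 .
\end{equation}
Then
\[
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}R_N(\C,\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}R_N(\C,\varepsilon)=E(\C).
\]
This value is approached by linear tuners of order $2^k$ whose gains do not depend on $N$. If the parameter is constant in $\C$, it is also attained, in the same limit, by the projection tuner with $\mu=1/N$. Both can be implemented with $O(N\log N)$ bits.
\end{theorem}

Problem \eqref{e:duality} is convex in $c$. For a constant parameter ranging over the unit ball, it asks for the time-ordered multilinear polynomial in $H_1,\dots,H_k$, with constant term $I$, whose norm is smallest over the class. This extends Chebyshev's extremal problem to time-varying features.

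\begin{corollary}[Long-run rate]\label{c:rate}
Let $\mathcal H$ be a set of infinite sequences $(H_t)_{t\ge1}$ that is closed under the left shift. Suppose that, for every $k$, their first $k$ terms together with all constant parameters in the unit ball form a class $\C_k$. Then $\rho=\lim_kE(\C_k)^{1/k}$ exists, and $E(\C_k)\ge\rho^k$ for every $k$. For each $\rho'>\rho$, some linear tuner of finite order with periodic gains has error $O(\rho'^{\,k})\|\theta^*\|$ after $k$ windows, uniformly over $\mathcal H$.
\end{corollary}

Proofs of the three theorems are in Appendices \ref{a:stability}--\ref{a:minimax}. The corollaries are proved in Appendix \ref{a:corollaries}.

\section{Comparison of approaches}\label{s:comparison}

Theorem \ref{th:minimax} makes it possible to compute how much acceleration survives a given amount of time variation. For $\kappa>1$ put
\[
\omega=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \rho_r=\frac1{\cosh(r\omega)},\qquad\text{so that}\quad\rho_1=\frac{\kappa-1}{\kappa+1}.
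\]

\begin{corollary}[Dwell time and drift]\label{c:dwell}
Let $k=jr$. Let $\C$ consist of the scenarios with $I/\kappa\preceq H_t\preceq I$ and $\|\theta_1^*\|\le1$ in which $(H_t,\theta_t^*)$ is constant on each of $j$ consecutive epochs of $r$ windows, and the parameter moves by at most $\Delta$ between epochs. Then
\[
E(\C)=\rho_r^{\,j}+\Delta\left(\rho_r+\dots+\rho_r^{\,j-1}\right).
\]
The Chebyshev iteration, restarted at each epoch, attains this value.
\end{corollary}

\begin{corollary}[Persistent excitation]\label{c:PE}
Fix $k$ and $\kappa>1$, and assume \eqref{e:regime}. Consider all streams with a constant parameter $\|\theta^*\|\le1$ whose Gram matrices satisfy $I/\kappa\preceq H_t\preceq I$, with no tolerance. The minimax error of $M$-bit tuners over these streams tends to $\rho_1^k$ as $N\to\infty$.
\end{corollary}

Table \ref{t:comparison} collects these values. Without drift, the optimal exponent per window is $r^{-1}\ln\cosh(r\omega)$. For large $\kappa$, this is about $2r/\kappa$ when $r\ll\sqrt\kappa$ and about $2/\sqrt\kappa$ when $r\gg\sqrt\kappa$. The speed-up over gradient descent therefore grows in proportion to the dwell time until it reaches Nesterov's order. With persistent excitation alone there is no speed-up, not even in the constant. Least squares, in contrast, has zero error after one window.

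\begin{table}[ht]
\caption{Minimax error after $k$ windows, in the limit of Theorem \ref{th:minimax}. The first three rows assume $I/\kappa\preceq H_t\preceq I$ and a constant parameter in the unit ball.}
\label{t:comparison}
\centering
\begin{tabular}{lll}
\toprule
Time variation of $H_t$ & Minimax error & Optimal tuner\\
\midrule
Arbitrary & $\rho_1^k$ & Gradient descent\\
Changes every $r$ windows & $\rho_r^{k/r}$ & Restarted Chebyshev iteration\\
None & $\rho_k$ & Chebyshev iteration\\
Any class $\C$ & $E(\C)$ & Linear, order at most $2^k$ (as an infimum)\\
\bottomrule
\end{tabular}
\end{table}

Second order is enough in the first three rows. In general no fixed order is enough, and the exponential order in Theorem \ref{th:minimax} cannot be avoided.

\begin{prop}[High order is needed]\label{p:order}
For every $h\ge2$ there is a class with $k=2h+1$, a constant parameter, and $I/4\preceq H_t\preceq I$, such that $E(\C)=0$ while the worst-case errors of all linear tuners of order less than $2^h-1$ are bounded away from zero.
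\end{prop}

\section{Conclusions and related work}

For every class in Definition \ref{d:class}, over a fixed number of windows and in high dimension, linear high-order tuners perform as well as any algorithm with subquadratic memory. The constant $\eta$ in our proof is exponentially small in $kd/\varepsilon^2$, where $d$ is the dimension of the scenario. The lower bound therefore gives no practical estimate in moderate dimension. We have not treated exact equality constraints on the Gram matrices without tolerance, nor the dynamical error model of \cite{Gaudio19}, in which the features are generated in closed loop.

The optimality of Krylov methods for a fixed quadratic, accessed through an oracle, is classical \cite{NY}; see \cite{Chewi} for a reduction of randomized matrix-vector algorithms to block Krylov methods. Also within oracle models, gradient descent is optimal under restricted secant and error bound conditions \cite{Guille}, Chebyshev acceleration fails on time-varying networks \cite{Kovalev}, and tracking errors are bounded below in \cite{Madden}. Restarted Chebyshev iterations for changing networks are analyzed in \cite{Dvinskikh}. The worst rate of the gradient flow itself under persistent excitation is studied in \cite{Chitour}. The lower bounds in these works do not constrain a general algorithm that sees the samples.

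Memory lower bounds for learning \cite{Raz} have been developed for regression with independent isotropic features \cite{SSV,OpenAI}, for finding a null vector of a stream \cite{DKS}, and for feasibility problems \cite{Blanchard}. These concern particular distributions or oracles, and give orders of magnitude. Our analysis of the zero-output features is related to the null vector problem of \cite{DKS} and uses tools from this literature. Backward induction under the prior, with H\"older's inequality over the next states, appears in \cite{OpenAI}. The expansion in independent copies in Lemma \ref{l:sampling} has predecessors in \cite{Drury,SSV}, and the lemma is a large deviation relative of the sampling theorem of \cite{KR}. The matrix splitting is the shorted operator of \cite{Anderson}, the projection tuner follows the idea of Craig's minimal error method \cite{Craig}, and the rank argument in Proposition \ref{p:order} is that of \cite{Nisan}. What is new here is the reduction of an arbitrary scenario to a stream that reveals only its time-ordered Krylov space, and the exact minimax characterization that follows.

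\clearpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\medskip
\noindent\textbf{Organization of the appendix.} Appendix \ref{a:facts} states the standard results that are used and proves a sampling lemma for random subspaces. Appendix \ref{a:proofs} proves the results of Sections \ref{s:main} and \ref{s:comparison}.

\section{Standard estimates and a sampling lemma}\label{a:facts}

\begin{enumerate}
\item[(F1)] If $u$ is uniform on the unit sphere of $\R^n$, $\|v\|\le1$ and $s>0$, then $\Pr(u^Tv\ge s)\le e^{-ns^2/2}$ \cite{Ball}.
\item[(F2)] For $n_0\ge n$, all singular values of an $n_0\times n$ standard Gaussian matrix lie within $\sqrt n+s$ of $\sqrt{n_0}$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}.
\item[(F3)] For real $\nu>L-1$, the function
\[
g_\nu(Q)=e^{-\psi(\nu)}(\det Q)^{(\nu-L-1)/2}e^{-\nu\operatorname{tr}Q/2}
\]
is a probability density on positive definite $L\times L$ matrices, where
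\[
\psi(\nu)=\frac{L(L-1)}4\ln\pi+\sum_{i=0}^{L-1}\ln\Gamma\Big(\frac{\nu-i}2\Big)-\frac{\nu L}2\ln\frac\nu2 .
\]
For integer $\nu$ it is the density of the Gram matrix of $L$ independent $\mathcal N(0,I_\nu/\nu)$ vectors \cite{Muirhead}.
\item[(F4)] Let $F(c,G)$ be continuous, convex in $c\in\R^n$, and concave in $G$ on a compact convex set. Then $\inf_c\max_GF=\max_G\inf_cF$ \cite{Sion}.
\end{enumerate}

The following lemma says that an event of exponentially small probability remains exponentially unlikely inside all but a very small fraction of subspaces.

\begin{lemma}\label{l:sampling}
Let $b,q\ge0$ and $\ell\ge1$ be integers with $b\le n/4$ and $\ell q\le n/4$. Let $W\subseteq\R^n$ be a uniformly random subspace of codimension $b$. Given $W$, let $Z$ be a uniformly random linear isometry from $\R^q$ into $W$. Then every measurable $f$ with values in $[0,1]$ satisfies
\[
\E\Big[\big(\E[f(Z)\mid W]\big)^\ell\Big]\le e^{\ell^2q^2}\big(\E f(Z)\big)^{\ell/2}.
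\]
\end{lemma}

\begin{proof}
The case $q=0$ is trivial, so let $L=\ell q\ge1$. Consider an $n\times L$ matrix $G=[G_1,\dots,G_\ell]$ with blocks of $q$ columns, and put $Z_i=G_i(G_i^TG_i)^{-1/2}$. Under the law $\mathbb P_1$, first draw $W$ and then draw the columns of $G$ independently from $\mathcal N(0,P_W/(n-b))$. The $Z_i$ are then conditionally independent copies of $Z$, so the left side of the claim is $\E_1\prod_if(Z_i)$. Under the law $\mathbb P_0$, draw the columns independently from $\mathcal N(0,I/n)$. The $Z_i$ are then independent, each with the marginal law of $Z$.

Both laws are invariant under left multiplication by orthogonal matrices. They therefore have the same conditional law given $Q=G^TG$, and $d\mathbb P_1/d\mathbb P_0=g_{n-b}(Q)/g_n(Q)$ by (F3). Since $g_{n-b}^2/g_n$ is a multiple of $g_{n-2b}$,
\begin{equation}\label{e:second}
\ln\E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\psi(n-2b)-2\psi(n-b)+\psi(n)\le b^2\max_{n/2\le\nu\le n}\psi''(\nu).
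\end{equation}
We have $(\ln\Gamma)''(x)=\sum_{j\ge0}(x+j)^{-2}\le x^{-1}+x^{-2}$. For $\nu\ge n/2$ and $i<L$ we also have $\nu-i\ge n/4$. Hence
\[
\psi''(\nu)\le\sum_{i=0}^{L-1}\left(\frac1{2(\nu-i)}-\frac1{2\nu}+\frac1{(\nu-i)^2}\right)\le\frac{4L^2+16L}{n^2}\le\frac{20L^2}{n^2}.
\]
Thus \eqref{e:second} is at most $2L^2$. The Cauchy--Schwarz inequality gives $\E_1\prod_if(Z_i)\le e^{L^2}(\E f(Z)^2)^{\ell/2}$, and $f^2\le f$.
\end{proof}

\section{Stability and optimality analysis}\label{a:proofs}

\subsection{Stability and regret of the projection tuner}\label{a:stability}

\begin{proof}[Proof of Theorem \ref{th:stability}]
Since $z_t=\Omega_t^T\theta^*$, the estimate \eqref{e:projection} is $\Omega_tc$ for a minimizer $c$ of $\|\theta^*-\Omega_tc\|^2+\mu\|c\|^2$. This gives \eqref{e:compete}. For $\mu=0$ it gives $\theta_t=P_{\K_t}\theta^*$, and the spaces $\K_t$ increase.

Put $x=\theta_{t-1}-\theta^*$. By \eqref{e:krylov}, $\theta_{t-1}-H_tx/\Lambda\in\K_t$. As $H_t^2\preceq\Lambda H_t$,
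\[
V_t\le\|x-H_tx/\Lambda\|^2\le V_{t-1}-x^TH_tx/\Lambda .
\]
Here $x^TH_tx=\sum_{i\in I_t}(\phi_i^T\theta_{t-1}-y_i)^2$. Summing over $t$ bounds the regret.
\end{proof}

\subsection{A stream that reveals only the Krylov space}\label{a:stream}

Fix a scenario $\sigma$ of dimension $d$, with Krylov spaces $\K_t\subseteq\R^d$, and a tolerance $\varepsilon$.

\paragraph{Splitting the Gram matrices.} Let $\U_t=\K_{t-1}+\R\theta_t^*$, and let $\Pi_t$ be the orthogonal projection onto $H_t^{1/2}\U_t$. Write $H_t=H_t'+H_t''$, where
\[
H_t'=H_t^{1/2}(I-\Pi_t)H_t^{1/2},\qquad H_t''=H_t^{1/2}\Pi_tH_t^{1/2}.
\]
Then $0\preceq H_t'\preceq I$ and $H_t'\U_t=\{0\}$. The range of $H_t''$ lies in $H_t\U_t$, which lies in $\K_t$ by \eqref{e:krylov}. Hence
\begin{equation}\label{e:reveal}
H_t''=\sum_{l=1}^da_{t,l}a_{t,l}^T\qquad\text{with }a_{t,l}\in\K_t .
\end{equation}
Let $\V(s)$ be the span of the eigenvectors of $H_t'$ with eigenvalue at most $s$. Then $H_t'=\int_0^1(I-P_{\V(s)})\,ds$, and $\V(s)$ takes at most $d+1$ values. So there are subspaces $\V_{t,j}\supseteq\U_t$ and weights $\alpha_{t,j}\ge0$ with
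\begin{equation}\label{e:silent}
H_t'=\sum_{j=0}^d\alpha_{t,j}(I-P_{\V_{t,j}}),\qquad\sum_{j=0}^d\alpha_{t,j}=1 .
\end{equation}

\paragraph{The stream.} Let $N\ge\max(30,5d)$, $b=\lfloor N/5\rfloor$ and $p=\lceil150/\varepsilon^2\rceil$, so that $pb\ge25N/\varepsilon^2$. Draw a uniformly random isometry $X:\R^d\to\R^N$. The parameter in window $t$ is $X\theta_t^*$. The window has two parts, presented in the following order.
\begin{enumerate}
\item For each $j=0,\dots,d$, present $p$ \emph{silent blocks} of $b$ features each. Each feature is $\sqrt{\alpha_{t,j}/(pb)}\,\xi$, where $\xi$ is standard Gaussian on $(X\V_{t,j})^\perp$. All these vectors are independent given $X$. Their outputs are zero, because $\theta_t^*\in\V_{t,j}$.
\item Present one \emph{revealing block}, consisting of the features $Xa_{t,1},\dots,Xa_{t,d}$ followed by zero features until the window is full. Its outputs $a_{t,l}^T\theta_t^*$ do not depend on $X$.
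\end{enumerate}
This requires $T\ge(d+1)pb+d$.

\paragraph{The Gram matrices.} Apply (F2) with $n_0=pb$ and $s=\sqrt N$, noting that $2\sqrt{N/(pb)}\le2\varepsilon/5$. With probability at least $1-2e^{-N/2}$, the Gram matrix of the silent features with index $(t,j)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $\alpha_{t,j}(I-XP_{\V_{t,j}}X^T)$. By \eqref{e:reveal} and \eqref{e:silent},
\[
\sum_j\alpha_{t,j}(I-XP_{\V_{t,j}}X^T)+XH_t''X^T=XH_tX^T+I-XX^T .
\]
So the stream follows the embedding $X$ of $\sigma$ with tolerance $\varepsilon$ on an event $\mathcal G$ with
\begin{equation}\label{e:good}
\Pr(\mathcal G)\ge1-2k(d+1)e^{-N/2}.
\end{equation}

\subsection{The lower bound}\label{a:lower}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We may assume $E(\sigma)\ge\delta$. Put $D=\|\theta_k^*\|\ge E(\sigma)$. Use the stream of Appendix \ref{a:stream}, for now without conditioning on $\mathcal G$. By fixing the seed, we may take the tuner to be deterministic. By adding unused states, we may take $M=\lfloor\eta N^2\rfloor$. Let $\eta$ be small enough that, for $N\ge1/\eta$ and $T\ge N/\eta$, the construction applies and
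\begin{equation}\label{e:sizes}
M\ge d^2,\qquad\sqrt M+d\le N/5 .
\end{equation}
Call the event $\|\theta-X\theta_k^*\|\le E(\sigma)-\delta$ a \emph{success}.

Number all blocks $\tau=1,\dots,\bar\tau$ in the order of presentation. Let $f_{\tau,s}(X)$ be the probability of success, given $X$, when the tuner is started in state $s$ just before block $\tau$. The index $\bar\tau+1$ refers to the end of the stream. Let $\K(\tau)=\K_{t-1}$ if block $\tau$ is in window $t$, and let $\K(\bar\tau+1)=\K_k$. Define
\[
\beta_\tau=\max_s\ \sup_Y\ \E\big[f_{\tau,s}(X)\ \big|\ X|_{\K(\tau)}=Y\big].
\]
In this expectation $X$ is a uniformly random isometric extension of $Y$. We do not condition on the tuner having reached $s$. Since $\K(1)=\{0\}$, the probability of success is at most $\beta_1$. We bound $\beta_\tau$ by backward induction.

\emph{End of the stream.} A final state determines the estimate $\theta$. Let $v$ be the unit vector in the direction of $\theta_k^*-P_{\K_k}\theta_k^*$. Then $(Xv)^TX\theta_k^*=E(\sigma)$, so success implies $\|\theta\|\le2D$ and $\theta^TXv\ge\delta$. Given $X|_{\K_k}$, the vector $Xv$ is uniform on the unit sphere of a space of dimension at least $N/2$. By (F1),
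\begin{equation}\label{e:terminal}
\beta_{\bar\tau+1}\le\exp\left(-\frac{N\delta^2}{16D^2}\right).
\end{equation}

\emph{Revealing blocks.} Let $\tau$ be the revealing block of window $t$. By \eqref{e:reveal}, the state after the block is a function of the state before it and of $X|_{\K_t}$. Conditioning on $X|_{\K_t}$ and then averaging gives
\begin{equation}\label{e:step1}
\beta_\tau\le\beta_{\tau+1}.
\end{equation}

\emph{Silent blocks.} Let $\tau$ be a silent block with index $(t,j)$. Fix $s$ and $Y=X|_{\K_{t-1}}$. All expectations in this step are conditional on $Y$. Identify $(X\K_{t-1})^\perp$ with $\R^n$, where $n\ge N-d\ge4N/5$. Let $Z$ be the restriction of $X$ to $\V_{t,j}\cap\K_{t-1}^\perp$, a space of some dimension $q\le d$. Since $\V_{t,j}\supseteq\K_{t-1}$, the block is a function of a list $\Xi$ of $b$ independent standard Gaussian vectors on the orthogonal complement of the range of $Z$ in $\R^n$.

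Let $W\subseteq\R^n$ be the orthogonal complement of $\Xi$. It has codimension $b$ almost surely. The law of $(Z,\Xi)$ is invariant under orthogonal maps of $\R^n$. Hence $W$ is uniformly distributed. Moreover, given $\Xi$, the law of $Z$ is invariant under orthogonal maps of $W$, so $Z$ is a uniformly random isometry into $W$. Given $Z$, the rest of $X$ is independent of $\Xi$. Writing $\bar f_{s'}(Z)=\E[f_{\tau+1,s'}(X)\mid Z]$, we obtain for every state $s'$
\[
\E[f_{\tau+1,s'}(X)\mid\Xi]=\E[\bar f_{s'}(Z)\mid W],\qquad\E\bar f_{s'}(Z)\le\beta_{\tau+1}.
\]
The inequality holds because $\K(\tau+1)=\K_{t-1}$.

Take $\ell=\lceil\sqrt M/d\rceil$. By \eqref{e:sizes}, $\ell q\le N/5\le n/4$, and also $b\le n/4$, so Lemma \ref{l:sampling} applies. The next state is a function of $\Xi$, and later blocks are independent of $\Xi$ given $X$. Therefore
\begin{align*}
\E f_{\tau,s}(X)&\le\E\max_{s'}\E[\bar f_{s'}(Z)\mid W]\\
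&\le\Big(\sum_{s'}\E\Big[\big(\E[\bar f_{s'}(Z)\mid W]\big)^\ell\Big]\Big)^{1/\ell}
\le2^{M/\ell}e^{\ell d^2}\beta_{\tau+1}^{1/2}.
\end{align*}
Since $\sqrt M/d\le\ell\le2\sqrt M/d$, this yields
\begin{equation}\label{e:step2}
\beta_\tau\le e^{3d\sqrt M}\beta_{\tau+1}^{1/2}.
\end{equation}

\emph{Conclusion.} There are $J=k(d+1)p$ silent blocks, a number independent of $N$. Combining \eqref{e:terminal}, \eqref{e:step1} and \eqref{e:step2}, and summing a geometric series,
\[
\beta_1\le\exp\left(6d\sqrt M-2\eta_0N\right),\qquad\eta_0=\frac{2^{-J}\delta^2}{32D^2}.
\]
Decrease $\eta$ so that $6d\sqrt\eta\le\eta_0$, $\eta\le\eta_0/2$, and the bound \eqref{e:good} is at least $1/2$ for $N\ge1/\eta$. Conditioned on $\mathcal G$, every stream has the required tolerance, and the probability of success is at most $2e^{-\eta_0N}\le e^{-\eta N}$.
\end{proof}

\subsection{Minimax optimality}\label{a:minimax}

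\begin{proof}[Proof of Theorem \ref{th:minimax}]
\emph{Identity \eqref{e:duality}.} Let $G(\sigma)$ be the Gram matrix of the $2^k$ vectors $\theta_k^*$ and $(w_S)_S$. The squared error of the linear tuner $c$ on $\sigma$ is $F(c,G(\sigma))$, where
\[
F(c,G)=\begin{pmatrix}1\\-c\end{pmatrix}^TG\begin{pmatrix}1\\-c\end{pmatrix}.
\]
Mixing $\sigma$ and $\bar\sigma$ produces the matrix $\lambda G(\sigma)+(1-\lambda)G(\bar\sigma)$. So $\mathcal S=\{G(\sigma):\sigma\in\C\}$ is a bounded convex set of positive semidefinite matrices. On its closure, $\varphi(G)=\inf_cF(c,G)$ is concave and nonnegative, and $\varphi(G(\sigma))=E(\sigma)^2$. By (F4),
\[
\inf_c\sup_{G\in\mathcal S}F(c,G)=\max_{G\in\overline{\mathcal S}}\varphi(G).
\]
Let $G_*$ attain this maximum, and let $G_0$ lie in the relative interior of $\mathcal S$. For $0<\lambda\le1$, the matrix $(1-\lambda)G_*+\lambda G_0$ belongs to $\mathcal S$, and there $\varphi\ge(1-\lambda)\varphi(G_*)$. Letting $\lambda\downarrow0$ shows that the maximum equals $\sup_{\mathcal S}\varphi=E(\C)^2$.

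\emph{Lower bound.} Fix $\sigma\in\C$ and $\varepsilon,\delta\in(0,1)$. By \eqref{e:regime}, Theorem \ref{th:lower} applies for all large $N$. The embeddings of $\sigma$ belong to $\C$, and the worst-case expected error is at least its average under the distribution of that theorem. Hence $\liminf_NR_N(\C,\varepsilon)\ge E(\sigma)-\delta$. It follows that $\liminf_NR_N(\C,\varepsilon)\ge E(\C)$ for every $\varepsilon$.

\emph{Upper bound.} Let $D$ bound the norms of the parameters in $\C$. Given $\delta>0$, choose $c$ within $\delta$ of the infimum in \eqref{e:duality}. A stream with tolerance $\varepsilon$ has $\|\hat H_t-H_t\|\le\varepsilon$ and $\|\hat H_t\|\le2$. Its vectors $\hat w_S$ therefore satisfy $\|\hat w_S-w_S\|\le k2^kD\varepsilon$. In every dimension, the error of the linear tuner $c$ is at most
\[
E(\C)+\delta+k2^kD\varepsilon\sum_S|c_S| .
\]
For a constant parameter, \eqref{e:compete} shows that the error of the projection tuner with $\mu=1/N$ exceeds this by at most $\|c\|/\sqrt N$.

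\emph{Finite precision.} Both tuners only need to store the running sums in \eqref{e:accumulate}. A partial Gram matrix is at most $2I$, so these sums are bounded by constants depending on $k$ and $D$. Round each entry to a multiple of $\zeta=(NT)^{-10}$ after each sample, and clip it to a sufficiently large constant range. This takes $O(N\log N)$ bits. In one window, rounding adds an error of at most $T\sqrt N\zeta$ to a stored vector, and earlier errors grow by at most a constant factor. So all final errors are $O(T\sqrt N\zeta)$. On bounded sets, the map $(\hat w_S)\mapsto\sum_Sc_S\hat w_S$ has Lipschitz constant $O(1)$, and \eqref{e:projection} has Lipschitz constant $O(\mu^{-2})=O(N^2)$. Thus rounding changes either estimate by $o(1)$.

Letting $N\to\infty$, then $\varepsilon\downarrow0$, and then $\delta\downarrow0$ completes the proof.
\end{proof}

\subsection{Exact rates}\label{a:corollaries}

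For $S=\{t_1<\dots<t_j\}$, write $H_S=H_{t_j}\cdots H_{t_1}$, and let $H_\emptyset=I$.

\begin{proof}[Proof of Corollary \ref{c:rate}]
By \eqref{e:duality}, $E(\C_k)=\inf_c\sup_{\mathcal H}\|I-\sum_{S\ne\emptyset}c_SH_S\|$. The chronological product of two such polynomials, on consecutive groups of windows, is again such a polynomial. Shift invariance then gives $E(\C_{k+l})\le E(\C_k)E(\C_l)$. By Fekete's lemma, the limit $\rho$ exists and equals $\inf_kE(\C_k)^{1/k}$.

For $\rho'>\rho$, choose $k_0$ and $c$ for which the supremum is at most $\rho'^{\,k_0}$. Hold the estimate $\bar\theta$ fixed for $k_0$ windows. During them, compute the vectors $w_S$ for the parameter $\theta^*-\bar\theta$, starting from $w_{\{t\}}=-\nabla L_t(\bar\theta)$. Then add $\sum_Sc_Sw_S$ to $\bar\theta$, and repeat. This is a linear tuner of order $2^{k_0}+1$ with periodic gains. Each period multiplies its error by at most $\rho'^{\,k_0}$.
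\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dwell}]
Let $\pi_r$ be the Chebyshev polynomial of degree $r$ for $[1/\kappa,1]$, scaled so that $\pi_r(0)=1$. It satisfies $|\pi_r|\le\rho_r$ on this interval, and $\pi_r(x_i)=(-1)^i\rho_r$ at points $x_0<\dots<x_r$ of the interval.

Over one epoch, the Chebyshev iteration multiplies the parameter error by $\pi_r(H_t)$. Its errors at the ends of the epochs thus obey $e_1\le\rho_r$ and $e_{l+1}\le\rho_r(e_l+\Delta)$. This proves the upper bound.

For the lower bound, first consider one epoch. Lagrange interpolation gives $Q(0)=\sum_i\gamma_iQ(x_i)$ for all polynomials $Q$ of degree at most $r$, where $\gamma_i=\prod_{l\ne i}x_l/(x_l-x_i)$ has sign $(-1)^i$. Taking $Q=\pi_r$ shows that $\rho_r\sum_i|\gamma_i|=1$. Let $A=\operatorname{diag}(x_0,\dots,x_r)$, and let $u$ be the unit vector with entries $u_i=\sqrt{\rho_r|\gamma_i|}$. If $Q(0)=1$, then $\rho_r\le\sum_iu_i^2|Q(x_i)|\le\|Q(A)u\|$. That is,
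\begin{equation}\label{e:cheb}
\dist\big(u,\spn\{Au,\dots,A^ru\}\big)\ge\rho_r .
\end{equation}

Use $(A,u)$ as the first epoch. Suppose that $l$ epochs have been built, with final parameter $\theta^*$, Krylov space $\K$, and $e_l=\dist(\theta^*,\K)>0$. Let $v$ be the unit vector in the direction of $\theta^*-P_\K\theta^*$. Add $r$ new coordinates, on which the earlier Gram matrices are the identity. This does not change $\K$. Let $\V$ be spanned by $v$ and the new coordinates, and identify $\V$ isometrically with $\R^{r+1}$ so that $v=u$. In the next epoch, use the parameter $\theta^*+\Delta v$ and the Gram matrix that equals $A$ on $\V$ and $I$ on $\V^\perp$.

We have $\K\subseteq\V^\perp$, and the component of the new parameter in $\V$ is $(e_l+\Delta)u$. By \eqref{e:krylov}, the Krylov space at the end of the epoch lies in $\V^\perp\oplus\spn\{Au,\dots,A^ru\}$. Now \eqref{e:cheb} gives $e_{l+1}\ge\rho_r(e_l+\Delta)$, which matches the upper bound.
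\end{proof}

\begin{proof}[Proof of Corollary \ref{c:PE}]
Gradient descent with gain $2\kappa/(\kappa+1)$ has error at most $\rho_1^k$, and rounding adds $o(1)$ as in Appendix \ref{a:minimax}. For the converse, take $1<\kappa'<\kappa$ and $\varepsilon>0$ with $\kappa'(1+\varepsilon)/(1-\varepsilon)\le\kappa$. Consider the class of Corollary \ref{c:dwell} with condition number $\kappa'$, $r=1$ and $\Delta=0$. Multiplying the samples by $(1+\varepsilon)^{-1/2}$ turns each of its streams with tolerance $\varepsilon$ into a stream with Gram matrices between $I/\kappa$ and $I$. This scaling requires no memory. By the lower bound in Appendix \ref{a:minimax}, the limit inferior of the minimax error is at least $((\kappa'-1)/(\kappa'+1))^k$. Let $\kappa'\uparrow\kappa$.
\end{proof}

\subsection{Necessity of high order}

\begin{proof}[Proof of Proposition \ref{p:order}]
Let $\U=(\R^2)^{\otimes2h}$ and $\theta^*=(1,0)^{\otimes2h}$. For $t\le2h$, let $H_t=\frac12I+\frac14\Sigma_t$, where $\Sigma_t$ exchanges the two coordinates of the $t$-th factor. The $2^{2h}$ vectors $H_S\theta^*$, $S\subseteq\{1,\dots,2h\}$, form a basis of $\U$. With $S+h=\{t+h:t\in S\}$, put
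\[
u=\sum_{S\subseteq\{1,\dots,h\}}H_{S+h}H_S\theta^*\ \in\ \theta^*+\K_{2h}.
\]
Add $2^{2h}-1$ new coordinates, on which $H_1,\dots,H_{2h}$ are the identity. Let $J$ map $\U\cap u^\perp$ isometrically onto the new coordinates and vanish on the orthogonal complement of $\U\cap u^\perp$. Set $H_k=\frac12I+\frac14(J+J^T)$, and call the resulting scenario $\sigma$.

Since $(I-2H_k)u=0$, expanding gives $\theta^*=\sum_Sc_S^*w_S$. For nonempty $S,S'\subseteq\{1,\dots,h\}$, the coefficient $c^*_{S\cup(S'+h)}$ is $-1$ if $S=S'$ and $0$ otherwise. The space $\K_k$ contains $\theta^*$, hence $\U$, and hence also $J\U$. It thus has dimension $2^k-1$, and the vectors $w_S$ are linearly independent.

Let $\C$ consist of all scenarios with a constant parameter and $I/4\preceq H_t\preceq I$ that have the same matrix $G(\sigma)$ as $\sigma$, in the notation of Appendix \ref{a:minimax}. This is a class, and $E(\C)=0$.

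Consider a linear tuner of order $m$ with coefficients $c$. After window $h$, its $m$ columns are fixed combinations of the $w_S$ with $S\subseteq\{1,\dots,h\}$. Its final estimate applies a fixed time-ordered polynomial in $H_{h+1},\dots,H_k$ to each column, sums the results, and adds terms $w_S$ with $\min S>h$. So the square matrix $(c_{S\cup(S'+h)})_{S,S'}$ of size $2^h-1$ has rank at most $m$. For $c^*$ this matrix is $-I$. If $m<2^h-1$, it follows that $\|c-c^*\|\ge1$. The error on $\sigma$ is $\|\sum_S(c_S-c_S^*)w_S\|$. It is at least the smallest singular value of the matrix with columns $w_S$, which is positive.
\end{proof}

\end{document}
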